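# Optimality of the rate $t^{-2b/3}$ for almost every trajectory of the FISTA differential inclusion at a sharp minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0$ in $\mathbb R^d$, where $F$ is convex, lower semi-continuous and coercive, and its domain has non-empty interior. Apidopoulos, Aujol and Dossal proved the rate $O(t^{-2b/3})$ for $b<3$, and its optimality for $F(x)=|x|$. We prove that the energy-conserving shock solution is unique for almost every initial condition. We deduce a lower bound on the energy of almost every trajectory, valid for each such $F$.

If $F$ has a sharp minimum, then for every $b>0$ the energy of almost every trajectory is equivalent to $\ell t^{-2b/3}$ with $\ell>0$, and we compute the distribution of $\ell$ exactly. A constrained example shows that "almost every" cannot be replaced by "every non-constant". The same equivalence holds for $b>3/2$ for the Lasso, when its solution is unique, has a zero coordinate and satisfies strict complementarity.

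**Keywords:** convex optimization, differential inclusion, FISTA algorithm, sharp minimum, Liouville formula, optimal rate

## 1 Introduction

This paper concerns the long-time behavior of the solutions of

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(t_0)=x_0,\quad \dot x(t_0)=v_0. \tag{DI}$$

The following hypotheses are in force throughout.

**H1.** $t_0>0$ and $b>0$.

**H2.** $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex, lower semi-continuous and coercive, and is normalized by $\min F=0$.

**H3.** The interior $D$ of $\operatorname{dom}F$ is non-empty, and $z=(x_0,v_0)$ belongs to $Z=D\times\mathbb R^d$.

*Remark 1.* The function $F$ may contain the indicator of a convex set, in which case the velocity can jump. No smoothness or semi-algebraicity is assumed. "Almost every" refers to Lebesgue measure on $Z$.

We write

$$a=\frac{2b}3,\qquad W(t)=F(x(t)),\qquad E(t)=W(t)+\frac12\|\dot x(t)\|^2 .$$

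For differentiable $F$, Su, Boyd and Candès [25] introduced (DI) as a model of Nesterov's method. The rate $W(t)=O(t^{-2b/3})$ was obtained for $b\le3$ in [5, 6], and for strongly convex functions and every $b$ in [4]. Apidopoulos, Aujol and Dossal [2] treated the inclusion, which models FISTA [9]. They extended the bound for $b<3$ to shock solutions, and proved that it is attained along a sequence of times when $d=1$ and $F(x)=|x|$.

Aujol, Dossal and Rondepierre [8] then obtained the exponent $2\gamma b/(\gamma+2)$ under flatness and growth conditions, with optimality for $|x|^\gamma$ on the line. Growth conditions without uniqueness of the minimizer are studied in [7]. More recently, convergence of the trajectories was proved at $b=3$ [10, 15] and disproved for $b<3$ [18, 19], and trajectories of infinite length were found at $b=3$ [22].

In these works optimality is established on specially chosen functions. This leaves open whether $t^{-2b/3}$ describes a rare worst case or what one observes on a given problem. The general lower bound $E(t)\ge E(t_0)(t_0/t)^{2b}$ of Cabot, Engler and Gadat [12] is too weak to decide. For semilinear evolution equations, a related question on the dominance of slow solutions is studied in [17].

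Our contributions are the following.

1. For almost every $z$ the solution of (DI) is unique, and the flow multiplies phase-space volume by exactly $(t_0/t)^{bd}$ (Theorem 3.1).

2. Let $\Omega(e)$ be the volume of $\{(x,w):F(x)+\frac12\|w\|^2\le e\}$. For every $F$ satisfying H2–H3, every $\varepsilon>0$ and almost every $z$, we have $\Omega(E(t))\ge t^{-bd}(\log t)^{-1-\varepsilon}$ for large $t$ (Theorem 4.1).

3. If $F$ has a sharp minimum at $x^*$, then for every $b>0$ the limit $\ell=\lim t^{2b/3}E(t)$ exists, and
$$\big|\{z:\ell\le\lambda\}\big|=\frac{(2\pi)^{d/2}\,d!}{\Gamma(\frac{3d}2+1)}\;\big|\partial F(x^*)^\circ\big|\;t_0^{-bd}\,\lambda^{3d/2}.$$
Hence $\ell>0$ almost everywhere. If $d\ge2$, almost every trajectory also satisfies $W(t)\ge t^{-\sigma}$ at *all* large times, for any $\sigma>\frac{2b}3+\frac{b+3}{3(d-1)}$ (Theorem 5.1).

4. For a class of non-degenerate composite problems, $\ell>0$ for every trajectory that does not end in the active subspace, and so for almost every trajectory. This holds for $b>3$, and for $b>3/2$ when the non-smooth part is separable, as for the Lasso (Theorem 5.2).

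5. There is a function on $\mathbb R^4$ with a sharp minimum and a non-constant shock solution with $\ell=0$ (Proposition 5.3). Thus the trajectory-by-trajectory statement of [2] does not extend to all sharp minima.

All these results concern the inclusion. We claim nothing about the iterates of FISTA.

Volume contraction is classical for smooth damped Hamiltonian systems; see [14] in the context of optimization. For (DI) the obstacle is that solutions need not be unique [23]. The theory of Bouchut [11] and Ambrosio [1] selects a flow for forces of bounded variation, but it does not compare that flow with every individual solution, and it does not include shocks. For this comparison we adapt the idea of an estimate depending on only one of the two trajectories, which Caravenna and Crippa [13] used for Sobolev fields.

Section 2 recalls the notion of shock solution. Section 3 proves uniqueness and the volume formula. Section 4 contains the estimates valid for general $F$, and Section 5 the optimality results. Two technical lemmas are proved in the Appendix.

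## 2 Preliminary material

### 2.1 Basic notions

We denote Lebesgue measure by $|A|$, and the polar of $A$ by $A^\circ=\{y:\langle g,y\rangle\le1\ \forall g\in A\}$. The letters $C,c$ denote positive constants that may change from line to line.

The function $F$ has a *sharp minimum* at $x^*$ if $F(x)\ge\mu\|x-x^*\|$ for all $x$ and some $\mu>0$. Equivalently, $0\in\operatorname{int}\partial F(x^*)$. This is the case for every polyhedral function with a unique minimizer.

The function $F$ has *quadratic growth* at a minimizer $x^*$ if $F(x)\ge\mu\|x-x^*\|^2$ near $x^*$. The same inequality then holds on each sublevel set, with another constant. A sharp minimum has quadratic growth.

### 2.2 Shock solutions

We use the notion of [2, 20].

**Definition 2.1.** A *solution* of (DI) is a locally Lipschitz curve $x:[t_0,\infty)\to\operatorname{dom}F$, with $\dot x$ locally of bounded variation, $x(t_0)=x_0$ and $\dot x(t_0+)=v_0$, such that the following two conditions hold.

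1. For all non-negative $\phi\in C^1_c((t_0,\infty))$ and all continuous curves $y$ with values in $\operatorname{dom}F$,
$$\int\phi\,\big(F(x)-F(y)\big)\,dt\le\Big\langle\ddot x+\frac bt\dot x,\ \phi\,(y-x)\Big\rangle. \tag{2.1}$$
2. For almost every $t$,
$$F(x(t))+\frac12\|\dot x(t)\|^2=E(t):=F(x_0)+\frac12\|v_0\|^2-\int_{t_0}^t\frac bs\|\dot x\|^2ds. \tag{2.2}$$

We take $\dot x$ right-continuous. The function $E$ is non-increasing and locally Lipschitz, and

$$\frac d{dt}\big(t^{2b}E\big)=2b\,t^{2b-1}W\ge0. \tag{2.3}$$

**Lemma 2.1.** *Let $x$ be a solution.*

*(i) On an interval where $x(t)\in D$, the velocity is locally Lipschitz and (DI) holds almost everywhere.*

*(ii) For every $s>t_0$ we have $E(s)=F(x(s))+\frac12\|\dot x(s\pm)\|^2$. The jump $\dot x(s-)-\dot x(s+)$ belongs to the normal cone of $\overline D$ at $x(s)$.*

*Proof.* (i) On a compact subinterval, take $y=x+\rho\xi$ in (2.1), with $\rho$ small and $\xi$ continuous, $\|\xi\|\le1$. Since $F(y)$ is bounded, the measure $\ddot x+\frac bt\dot x$ has a bounded density. Constant curves $y$, taken in a countable dense subset of $D$, then give the inclusion.

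(ii) By (2.2), $W$ has the essential right limit $W^+=E(s)-\frac12\|\dot x(s+)\|^2$ at $s$. Lower semi-continuity gives $W^+\ge W(s)$. Take $y\equiv x(s)$, and $\phi$ supported in $(s,s+\tau)$ with $0\le\phi\le1$ and $\int\phi\ge\tau/2$. The right side of (2.1) is at most $C\tau\big(|\ddot x|((s,s+\tau))+\tau\big)=o(\tau)$. Hence $W^+=W(s)$. The left limit is treated in the same way.

Finally, take $y\in D$ constant and let $\phi$ shrink to the indicator of $\{s\}$. This gives $\langle\dot x(s+)-\dot x(s-),y-x(s)\rangle\ge0$. ∎

## 3 Uniqueness of a solution of (DI)

**Theorem 3.1.** *For every $z\in Z$, (DI) has a solution, and for almost every $z$ it has only one. For $t\ge t_0$, the map $\Phi_t(z)=(x(t),\dot x(t))$, defined almost everywhere, satisfies*

$$\big|\Phi_t^{-1}(A)\big|=(t/t_0)^{bd}\,|A\cap Z|\qquad\text{for every Borel set }A\subset\mathbb R^{2d}. \tag{3.1}$$

### 3.1 Approximation

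Let $F_\gamma$ be the Moreau envelope of $F$. Mollifying $F_{1/n}$ and subtracting $1/n$, we obtain smooth convex functions $G_n$, with Lipschitz gradients, such that

$$F_{1/n}-1/n\le G_n\le F_{1/n}\le F .$$

Let $x_n(\cdot\,;z)$ solve $\ddot x_n+\frac bt\dot x_n+\nabla G_n(x_n)=0$ with initial condition $z$. Denote its energy by $E_n$ and its flow by $\Phi^n_t$. The associated vector field on $\mathbb R^{2d}$ has divergence $-bd/t$. Therefore $\Phi^n_t$ is a diffeomorphism with Jacobian $(t_0/t)^{bd}$.

The next lemma is the compactness argument of Schatzman and Paoli [20, 23], with varying initial data.

**Lemma 3.1.** *If $z_n\to z\in Z$, a subsequence of $x_n(\cdot\,;z_n)$ converges locally uniformly to a solution $x$ of (DI) issued from $z$. Along this subsequence, $\dot x_n(t)\to\dot x(t)$ whenever $x(t)\in D$.*

### 3.2 Regular trajectories

Fix $T>t_0$ and $e>0$, and set

$$K=\{F\le e+1\},\qquad\varrho(x)=\operatorname{dist}(x,\mathbb R^d\setminus K).$$

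The set $K$ is a convex body with $\operatorname{int}K\subset D$, and $\varrho$ is concave on $K$. A point of $D$ where $F\le e$ lies in $\operatorname{int}K$. The set $\Sigma$ of boundary points at which $K$ has more than one outer unit normal has zero $(d-1)$-dimensional Hausdorff measure [24, §2.2].

Below, $\delta$ runs through the numbers $1/m$ with $m$ an integer, $m\ge4\sqrt d$.

**Lemma 3.2.** *There are Borel functions $k_\delta\ge0$, vanishing outside $\operatorname{int}K$, with the following properties.*

*(i) If $x\in\operatorname{int}K$, $\|y-x\|\le\delta\varrho(x)$, $g\in\partial F(x)$ and $g'\in\partial F(y)$, then $\|g-g'\|\le\delta k_\delta(x)$.*

*(ii) $\sup_\delta\int k_\delta<\infty$ and $\lim_{\eta\to0}\sup_\delta\int_{\{\varrho\le\eta\}}k_\delta=0$.*

Both lemmas are proved in the Appendix. We call a solution with $E(t_0)\le e$ *regular* on $[t_0,T]$ if:

- **R1.** $\liminf_{\delta\to0}\int_{t_0}^Tk_\delta(x(t))\,dt<\infty$.
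- **R2.** $\lim_{\eta\to0}\liminf_{\delta\to0}\int_{t_0}^T\mathbf 1_{\{\varrho(x(t))\le\eta\}}k_\delta(x(t))\,dt=0$.
- **R3.** $\liminf_{\delta\to0}\delta^{-1}|\{t\in[t_0,T]:\varrho(x(t))\le\delta\}|<\infty$.
- **R4.** $x(t)\notin\Sigma$ for all $t\in[t_0,T]$.

**Lemma 3.3.** *A regular solution $x$ coincides on $[t_0,T]$ with every solution $y$ having the same initial condition.*

*Proof.* Let $[t_0,s]$ be the largest subinterval starting at $t_0$ on which $x=y$, and suppose that $s<T$. We claim that $\dot x(s+)=\dot y(s+)$, and that there are $c,\tau>0$ and a sequence $\delta\to0$ such that, for $s<t\le s+\tau$,

$$\varrho(x(t))\ge c(t-s),\qquad(t-s)\int_s^{s+\tau}k_\delta(x(\theta))\,d\theta\le\frac12\varrho(x(t)). \tag{3.2}$$

If $x(s)\in\operatorname{int}K$, both velocities are continuous at $s$ by Lemma 2.1, and $\varrho(x(t))$ is bounded below near $s$. The claim then follows from R1 by taking $\tau$ small.

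If $x(s)\in\partial K$, then $s>t_0$, and by R4 there is a unique outer unit normal $\nu$ at $x(s)$. We have $\langle\dot x(s-),\nu\rangle\ge0$. Equality would give

$$\varrho(x(t))\le\langle x(s)-x(t),\nu\rangle=o(s-t)\qquad\text{as }t\uparrow s,$$

which contradicts R3. So $\langle\dot x(s-),\nu\rangle>0$.

By Lemma 2.1, for each of $x$ and $y$ the jump of the velocity is parallel to $\nu$ and preserves the speed. The outgoing normal component is non-positive. Hence

$$\dot x(s+)=\dot y(s+)=\dot x(s-)-2\langle\dot x(s-),\nu\rangle\nu .$$

This vector is interior to the tangent cone of $K$ at $x(s)$. The concavity of $\varrho$ gives the first inequality in (3.2). By R2 we can decrease $\tau$ so that the integral in (3.2) is at most $c/2$ along a sequence of $\delta$. This proves the claim.

Fix $\delta$ in this sequence. Since $x(t)-y(t)=o(t-s)$, the inequality $\|x-y\|<\delta\varrho(x)$ holds just after $s$. As long as it holds, both curves are in $D$, and Lemma 3.2 gives

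$$\Big\|\frac d{dt}\big(t^b(\dot x-\dot y)\big)\Big\|\le t^b\,\delta\,k_\delta(x).$$

Integrating twice and using (3.2), we obtain $\|x-y\|\le\frac\delta2\varrho(x)$. The inequality therefore persists on $(s,s+\tau]$. Letting $\delta\to0$ gives $x=y$ on this interval, a contradiction. ∎

*Proof of Theorem 3.1.* Existence follows from Lemma 3.1.

*Uniqueness.* Let $B\subset Z$ be a closed ball and let $e$ bound the initial energy on $B$. The curves $x_n(\cdot\,;z)$, $z\in B$, are Lipschitz with the common constant $L=\sqrt{2e+2}$. Let $\Pi_n$ be the image of Lebesgue measure on $B$ under $z\mapsto(z,x_n(\cdot\,;z))$. These measures are carried by one compact subset of $B\times C([t_0,T];\mathbb R^d)$, so a subsequence converges weakly to a measure $\Pi$.

The first marginal of $\Pi$ is Lebesgue measure on $B$. By Lemma 3.1, for each $(z,x)$ in the support of $\Pi$, the curve $x$ is the restriction of a solution issued from $z$.

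The Jacobian formula and the bound on the speeds give $\Pi_n\{x(t)\in O\}\le C|O|$ for open sets $O$. This passes to the limit, and by outer regularity

$$\Pi\{x(t)\in A\}\le C|A|\qquad\text{for all Borel }A\subset\mathbb R^d\text{ and }t\in[t_0,T]. \tag{3.3}$$

By (3.3), Lemma 3.2(ii) and Fatou's lemma, R1 and R2 hold $\Pi$-almost everywhere. So does R3, because $|\{x\in K:\varrho(x)\le\delta\}|\le C\delta$.

A curve that meets a ball of small radius $r$ spends a time at least $r/L$ in the concentric ball of radius $2r$. By (3.3), such curves have $\Pi$-measure at most $Cr^{d-1}$. Covering $\Sigma$ by balls with $\sum r_i^{d-1}$ arbitrarily small, we obtain R4 almost everywhere.

Lemma 3.3 now gives uniqueness on $[t_0,T]$ for almost every $z\in B$. Countably many choices of $B$ and $T$ give the assertion.

*The volume formula.* Fix $t$. By (3.3), $x(t)\in D$ for almost every $z$. By Lemma 3.1 and uniqueness, $\Phi^n_t\to\Phi_t$ almost everywhere on $Z$. For $\chi\in C_c(Z)$ we have

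$$\int_{\mathbb R^{2d}}\chi\circ\Phi^n_t=(t/t_0)^{bd}\int\chi .$$

As in (2.3), the function $t^{2b}(E_n+1)$ is non-decreasing. Hence $G_n(x_0)+\frac12\|v_0\|^2\le C$ wherever $\chi\circ\Phi_t^n\ne0$. Since $G_n\ge F_1-1$ and $F_1$ is coercive, all the integrands vanish outside one bounded set. If $x_0\notin\overline D$, then $G_n(x_0)\to\infty$, so they vanish at $z$ for large $n$. As $|\partial D|=0$, dominated convergence gives (3.1). ∎

## 4 Asymptotic behavior of the trajectory

### 4.1 A lower bound for every function

The function

$$\Omega(e)=\big|\{(x,w):F(x)+\tfrac12\|w\|^2\le e\}\big|$$

is continuous and increases strictly from $0$ to $\infty$. By (3.1),

$$\big|\{z:E(t)\le e\}\big|=(t/t_0)^{bd}\,\Omega(e). \tag{4.1}$$

**Theorem 4.1.** *Let $b>0$ and $\varepsilon>0$. For almost every $z$,*

$$\limsup_{t\to\infty}t^{bd}\,\Omega(E(t))>0,\qquad\text{and}\qquad\Omega(E(t))\ge\frac{t^{-bd}}{(\log t)^{1+\varepsilon}}\quad\text{for large }t.$$

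*If $|\{F\le e\}|\le Ce^{\beta}$ for small $e$, with $\beta>0$, then for almost every $z$,*

$$\limsup_{t\to\infty}t^{\alpha}W(t)>0,\qquad\text{where }\alpha=\frac{2bd}{d+2\beta}.$$

*Proof.* By (4.1), the set $\{z:t^{bd}\Omega(E(t))\le\lambda\}$ has measure $t_0^{-bd}\lambda$ for every $t$. By Fatou's lemma along integer times, the set where $t^{bd}\Omega(E(t))\to0$ has measure at most $t_0^{-bd}\lambda$ for every $\lambda>0$. It is therefore null.

For the second assertion, apply the Borel–Cantelli lemma with $t=2^n$ and $\lambda=n^{-1-\varepsilon/2}$, and use the monotonicity of $E$.

Under the last hypothesis, $\Omega(e)\le Ce^{\beta+d/2}$ for small $e$. Hence $\limsup t^\alpha E(t)>0$ almost everywhere. Since $\alpha<2b$, (2.3) shows that $W=o(t^{-\alpha})$ would imply $E=o(t^{-\alpha})$. ∎

*Remark 2.* If $F(x)\ge\mu\|x-x^*\|^\gamma$ near $x^*$, one can take $\beta=d/\gamma$, which gives $\alpha=2\gamma b/(\gamma+2)$. This is the exponent of [8]. So for each function with this growth, the upper bound of [8], whenever it applies with the same $\gamma$, is attained by almost every trajectory.

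### 4.2 Energy estimates

Let $x^*$ be a minimizer. Set $\psi=\frac12\|x-x^*\|^2$, $q=\langle\dot x,x-x^*\rangle$ and $a'=a(1+b/3)$. We use the Lyapunov function of [2, 5, 6], written as

$$\mathcal H(t)=t^aE(t)+a\,t^{a-1}q(t)+a'\,t^{a-2}\psi(t).$$

**Proposition 4.1.** *Assume that $b<3$, or that $F$ has quadratic growth at $x^*$. For each $e_0>0$ there are $C,\nu,t_1>0$ such that, for every solution and all $s\ge t\ge t_1$ with $E(t)\le e_0$,*

$$1+s^aE(s)\le(1+Ct^{-\nu})\big(1+t^aE(t)\big). \tag{4.2}$$

*Consequently $\ell=\lim_{t\to\infty}t^aE(t)$ exists and is finite for every solution. Moreover, for every $\rho>1$,*

$$\lim_{T\to\infty}\frac1{\log\rho}\int_T^{\rho T}t^aW(t)\,\frac{dt}t=\frac23\,\ell. \tag{4.3}$$

*Proof.* Taking $y\equiv x^*$ in (2.1) gives, in the sense of measures,

$$\dot q+\frac btq\le\|\dot x\|^2-W .$$

Also $\frac d{dt}(t^aE)=at^{a-1}(W-\|\dot x\|^2)$ and $\dot\psi=q$. Therefore

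$$\dot{\mathcal H}\le a'(a-2)\,t^{a-3}\psi. \tag{4.4}$$

Put $Y=1+t^aE$, and consider the times after $E$ has dropped below $e_0$.

- If $b<3$, then $\psi\le C$ and $|q|\le C\sqrt E$. Hence $|1+\mathcal H-Y|\le Ct^{a/2-1}Y$ and $\dot{\mathcal H}\le0$.
- Under quadratic growth, $\psi+|q|\le CE$. Hence $|1+\mathcal H-Y|\le Ct^{-1}Y$ and $\dot{\mathcal H}\le Ct^{-3}Y$.

In both cases Gronwall's lemma, applied to $1+\mathcal H$, gives (4.2). It follows that $Y$ is bounded and that $\limsup Y\le\liminf Y$.

Finally, $t\frac d{dt}(t^aE)=2b\big(t^aW-\frac23t^aE\big)$. Integrating against $dt/t$ gives (4.3). ∎

When $\ell>0$, (4.3) and the inequality $W\le E$ show that $W(t)\ge\frac\ell3t^{-2b/3}$ on a fixed proportion of every interval $[T,2T]$ with $T$ large. This is stronger than the lower bound along a sequence proved in [2] for $|x|$.

## 5 Optimality of the convergence rate

### 5.1 The case of a sharp minimum

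**Theorem 5.1.** *Assume that $b<3$, or that $F$ has quadratic growth. Let $x^*$ be a minimizer. For every $\lambda>0$,*

$$\big|\{z\in Z:\ell\le\lambda\}\big|=c_F\,t_0^{-bd}\lambda^{3d/2},\qquad c_F=\frac{(2\pi)^{d/2}\,d!}{\Gamma(\frac{3d}2+1)}\,\big|\partial F(x^*)^\circ\big|. \tag{5.1}$$

*The constant $c_F$ is finite if and only if the minimum is sharp. If the minimum is sharp, then for every $b>0$ and almost every $z$:*

*(i) $E(t)\sim\ell\,t^{-2b/3}$ with $\ell>0$;*

*(ii) if $d\ge2$ and $\sigma>\frac{2b}3+\frac{b+3}{3(d-1)}$, then $W(t)\ge t^{-\sigma}$ for all large $t$.*

We first compute the volume of the small energy levels.

**Lemma 5.1.** *We have $\lim_{e\to0}e^{-3d/2}\Omega(e)=c_F$.*

*Proof.* A change of variables gives

$$e^{-3d/2}\Omega(e)=\big|\{(y,w):e^{-1}F(x^*+ey)+\tfrac12\|w\|^2\le1\}\big| .$$

As $e\downarrow0$, the quotient $e^{-1}F(x^*+ey)$ decreases to the directional derivative $p(y)=F'(x^*;y)\ge0$. The sets therefore increase to a set lying between $\{p+\frac12\|w\|^2<1\}$ and $\{p+\frac12\|w\|^2\le1\}$. By homogeneity, both have measure

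$$|\{p\le1\}|\int_{\mathbb R^d}\Big(1-\frac12\|w\|^2\Big)_+^d\,dw=|\{p\le1\}|\,\frac{(2\pi)^{d/2}\,d!}{\Gamma(\frac{3d}2+1)}.$$

The closure of $p$ is the support function of $\partial F(x^*)$ [21, Theorem 23.2]. Hence $|\{p\le1\}|=|\partial F(x^*)^\circ|$. ∎

*Proof of Theorem 5.1.* Let $A_n(\lambda)=\{z:n^aE(n)\le\lambda\}$. Since $3a/2=b$, (4.1) and Lemma 5.1 give

$$|A_n(\lambda)|\longrightarrow c_F\,t_0^{-bd}\lambda^{3d/2}.$$

Let $0<\lambda'<\lambda<\lambda''$. A point with $\ell\le\lambda$ belongs to $A_n(\lambda'')$ for all large $n$. Fatou's lemma gives $|\{\ell\le\lambda\}|\le\lim|A_n(\lambda'')|$. Conversely, (4.2) with $e_0=1$ shows that $A_n(\lambda')\subset\{\ell\le\lambda\}$ for large $n$. Letting $\lambda',\lambda''\to\lambda$ proves (5.1).

The convex set $\partial F(x^*)^\circ$ contains $\{F\le1\}-x^*$, so it has non-empty interior. Its volume is thus finite exactly when it is bounded, that is, when $0\in\operatorname{int}\partial F(x^*)$. In that case, letting $\lambda\to0$ in (5.1) proves (i).

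For (ii), fix an integer $M$ and consider the initial conditions for which $\|\dot x(t)\|\le Mt^{-b/3}$ for all $t$. By Proposition 4.1, these sets exhaust $Z$ up to a null set. Put

$$T=2^n,\qquad r=T^{-\sigma},\qquad\tau=rT^{b/3}/M .$$

Suppose that $\|x(t)-x^*\|\le r$ for some $t\in[T,2T]$. Then at one of the points $T+j\tau$ of this interval we have $\|x-x^*\|\le2r$ and $\|\dot x\|\le MT^{-b/3}$. There are at most $2T/\tau$ such points. By (3.1), the initial conditions concerned have measure at most

$$C\,\frac T\tau\,T^{bd}\,r^d\,T^{-bd/3}=C\,T^{\,1-b/3+2bd/3-\sigma(d-1)} .$$

The exponent is negative by the assumption on $\sigma$. The Borel–Cantelli lemma gives $\|x(t)-x^*\|\ge t^{-\sigma}$ for large $t$, almost everywhere. Hence $W(t)\ge\mu t^{-\sigma}$, and the constant $\mu$ is removed by starting from a slightly smaller $\sigma$. ∎

*Remark 3.* For $F(x)=|x|$ the trajectory crosses the minimizer infinitely often, so the lower bound of [2] says nothing about the best value found up to time $t$. Assertion (ii) shows that in high dimension keeping the best value gains at most $\frac{b+3}{3(d-1)}$ in the exponent.

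### 5.2 The case of composite functions

The minimum of a sparse regression problem is usually sharp in some directions only. We consider the following situation.

**H4.** There is an orthogonal decomposition $\mathbb R^d=U\oplus V$, with $V\neq\{0\}$, such that for small $u\in U$ and $v\in V$,
$$F(x^*+u+v)=f(u,v)+p(v).$$
Here $f$ is of class $C^3$ with $f(0)=0$ and $\nabla f(0)=0$. The function $p:V\to\mathbb R$ is convex and positively homogeneous, with $p(v)\ge\mu\|v\|$ for some $\mu>0$. Moreover $F$ has quadratic growth at $x^*$.

We call $p$ *separable* if $p(v)=\sum_ip_i(v_i)$ in some orthonormal basis of $V$.

Consider the Lasso objective $\frac12\|Ax-y\|^2+\kappa\|x\|_1$, and assume that its minimizer $x^*$ is unique and has a zero coordinate. Let $g=A^\top(Ax^*-y)$, and assume strict complementarity: $|g_i|<\kappa$ whenever $x_i^*=0$. After subtracting the minimum, H4 holds with

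$$V=\operatorname{span}\{e_i:x_i^*=0\},\qquad f(u,v)=\tfrac12\|A(u+v)\|^2,\qquad p(v)=\sum_{i:\,x_i^*=0}\big(\kappa|v_i|+g_iv_i\big).$$

Indeed, uniqueness makes $A$ injective on $U$, and this gives quadratic growth. The function $p$ is separable.

**Theorem 5.2.** *Assume H4 and one of the following conditions:*

*(a) $U=\{0\}$;  (b) $b>3$;  (c) $p$ is separable and $b>3/2$.*

*Then every solution either lies in $x^*+U$ for all large $t$, or satisfies $E(t)\sim\ell\,t^{-2b/3}$ with $\ell>0$. The second alternative holds for almost every $z$. In case (a) it holds whenever $E(t_0)>0$.*

Case (a) contains the example of [2]. As in [2, Lemma 5.1] and [18], we apply Gronwall's lemma to a corrected energy. The additional difficulty is the exchange of energy between $U$ and $V$. In case (c) we remove its leading part by an explicit averaging step, in the classical spirit of [3].

*Proof.* Put $\epsilon(t)=t^{-b/3}$ and write $x=x^*+u+v$. By Proposition 4.1 and quadratic growth, $\|x-x^*\|+\|\dot x\|=O(\epsilon)$. For large $t$ we therefore have, almost everywhere,

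$$\ddot u+\frac bt\dot u+\nabla_uf(u,v)=0,\qquad\ddot v+\frac bt\dot v+\xi+h=0,$$

where $\xi\in\partial p(v)$ and $h=\nabla_vf(u,v)$. Set

$$N=p(v)+\frac12\|\dot v\|^2,\qquad\varphi=\nabla_vf(u,0).$$

Then $N=O(\epsilon^2)$, $v=O(N)$ and $\ddot u=O(\epsilon)$. Consequently $h,\dot h,\varphi,\dot\varphi,\ddot\varphi$ are all $O(\epsilon)$.

*Step 1: the corrected energy.* Let $N_1=N+f(u,v)-f(u,0)$, so that $N_1=N(1+O(\epsilon))$. The chain rule gives

$$\dot N_1=-\frac bt\|\dot v\|^2+X,$$

where

$$X=\langle\nabla_uf(u,v)-\nabla_uf(u,0),\dot u\rangle=\langle\dot\varphi,v\rangle+O(\epsilon^3N).$$

Since $\langle\xi,v\rangle=p(v)$ and $\langle v,\dot v\rangle=O(\epsilon N)$,

$$\frac d{dt}\langle v,\dot v\rangle=\frac32\|\dot v\|^2-N+O(\epsilon N).$$

Hence $N_2=N_1+\frac at\langle v,\dot v\rangle$ satisfies

$$N_2=N(1+O(\epsilon)),\qquad\dot N_2=-\frac atN+X+O(\epsilon N/t). \tag{5.2}$$

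*Step 2: the exchange term.* We claim that, with $R$ locally Lipschitz,

$$X=\dot R+O(\omega N),\qquad R=O(\epsilon N),\qquad\int^\infty\omega(t)\,dt<\infty. \tag{5.3}$$

In case (a) we have $X=0$. In case (b) we take $R=0$ and $\omega=\epsilon$.

In case (c), fix a coordinate of $V$ and omit its index. Then $p(v)=\alpha v_++\beta v_-$ with $\alpha,\beta>0$. Put

$$n=p(v)+\tfrac12\dot v^2\le N,\qquad k=h+\tfrac bt\dot v=O(\epsilon),\qquad\pi(v)=\frac{v_+}\alpha+\frac{v_-}\beta .$$

We have $\ddot v=-\xi-k$ and $\dot n=-k\dot v$. Where $v\neq0$, we have $\xi\in\{\alpha,-\beta\}$, so that $\pi(v)=v/\xi$ and $1/\xi=(\xi+\beta-\alpha)/(\alpha\beta)$. On this set,

$$\frac d{dt}\big(\pi(v)\dot v\big)=\frac{2n}\xi-3v+O(\epsilon n),\qquad\frac d{dt}(n\dot v)=-n\xi+O(\epsilon n).$$

Eliminating $\xi$ gives

$$v=m\,n+\dot G+O(\epsilon n), \tag{5.4}$$

where

$$m=\frac{2(\beta-\alpha)}{3\alpha\beta},\qquad G=-\frac13\Big(\pi(v)+\frac{2n}{\alpha\beta}\Big)\dot v=O(\epsilon N).$$

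Almost everywhere on $\{v=0\}$ we have $\dot v=n=G=\dot G=0$, so (5.4) holds there as well.

We multiply (5.4) by $\dot\varphi$ and use the two identities

$$\dot\varphi\,\dot G=\frac d{dt}(\dot\varphi G)+O(\epsilon^2N),$$

$$\dot\varphi\,n=\frac d{dt}(\varphi n)+\varphi h\dot v+\frac bt\varphi\dot v^2=\frac d{dt}\big(\varphi n+\varphi hv\big)+O\big((\epsilon^2+\epsilon/t)N\big).$$

Summing over the coordinates gives (5.3), with

$$R=\sum_i\big[m_i\varphi_i(n_i+h_iv_i)+\dot\varphi_iG_i\big],\qquad\omega=\epsilon^2+\epsilon/t .$$

This function $\omega$ is integrable because $b>3/2$.

*Step 3: conclusion.* By (5.2) and (5.3), the function $N_3=N_2-R$ satisfies $N_3=N(1+O(\epsilon))$. For large $t$ it also satisfies

$$\Big|\frac d{dt}(t^aN_3)\Big|\le C(\omega+\epsilon/t)\,t^aN_3 .$$

By Gronwall's lemma, either $N_3$ vanishes for all large $t$, or $t^aN_3$ has a positive limit. In the first case $v=0$ for large $t$. In the second, $E=N_1+f(u,0)+\frac12\|\dot u\|^2\ge N_1$, so $\ell>0$.

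The first alternative places $\Phi_j(z)$ in the null set $(x^*+U)\times U$ for some integer $j$. By (3.1), this happens only for a null set of $z$. In case (a) it forces $E(j)=0$, and then $E(t_0)=0$ by (2.3). ∎

*Remark 4.* We do not know whether the bound $3/2$ can be lowered. Under H4 one has $|\{F\le e\}|\le Ce^{d-s/2}$ for small $e$, where $s=\dim U$. For every $b>0$, Proposition 4.1 and Theorem 4.1 therefore place the decay exponent of almost every trajectory between $\frac{2b}3$ and $\frac{2b}{3-s/d}$. For the Lasso, $s$ is the number of non-zero coordinates of $x^*$, so the two bounds are close when the solution is sparse.

*Remark 5.* FISTA identifies the support of a non-degenerate Lasso solution in finitely many iterations [16]. Theorem 5.2 shows that, for $b>3/2$, almost every trajectory of (DI) fails to do so. The long-time behaviors of the inclusion and of the algorithm differ on this point.

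### 5.3 An exceptional trajectory

**Proposition 5.3.** *For every $b>0$ there are a function $F$ on $\mathbb R^4$, satisfying H2–H3 and having a sharp minimum, and a solution of (DI) with $E(t_0)>0$ and $\ell=0$.*

*Proof.* Enumerate as $(w_j)_{j\ge1}$ the points $2^{-m}(1,k,l)\in\mathbb R^3$, where $m\ge1$ and $1\le k,l\le2^m$ are integers. For a point $w_j$ of level $m$, set

$$n_j=\Big(\frac{w_j}2,\sqrt{1-\frac{\|w_j\|^2}4}\Big),\qquad\varepsilon_j=2^{-2m-5}.$$

The $n_j$ are unit vectors with positive coordinates. Each level contributes $1/32$ to $\sum\varepsilon_j$, so this series diverges. For $i\ne j$ we have $\|n_i-n_j\|^2\ge2\varepsilon_i$, and hence $(1+\varepsilon_i)\langle n_i,n_j\rangle\le1$.

Given numbers $r_j>0$, define

$$F(x)=\max\Big\{\|x\|,\ \sup_j\big[(1+\varepsilon_j)\langle n_j,x\rangle-\varepsilon_jr_j\big]\Big\}\quad\text{for }x\in\mathbb R^4_+,$$

and $F=+\infty$ elsewhere. Then $\|x\|\le F(x)\le2\|x\|$ on $\mathbb R^4_+$. On the ray of $n_j$,

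$$F(sn_j)=\chi_j(s):=s+\varepsilon_j(s-r_j)_+,\qquad\partial\chi_j(s)\,n_j\subset\partial F(sn_j)\quad(s>0).$$

In particular, these values depend only on $r_j$.

We choose the $r_j$ and the solution inductively. On $[T_j,T_{j+1}]$ we put $x=|y|\,n_j$, where $y$ solves the one-dimensional inclusion with potential $\chi_j(|y|)$. We start from $T_1=t_0$, $r_1=1$, $y(t_0)=1$ and $\dot y(t_0)=0$. For $j\ge2$ we take

$$r_j=\frac{2^{-a}}{12}E(T_j),\qquad y(T_j)=0,\qquad\dot y(T_j)=\sqrt{2E(T_j)}.$$

The energy stays positive by (2.3), so the zeros of $y$ are isolated. There are arbitrarily large zeros, since $\frac d{dt}\big(t^b\frac d{dt}|y|\big)\le-t^b$ while $y\neq0$. We let $T_{j+1}$ be the first zero after $2T_j$.

The velocity of $x$ jumps only at the origin, from some $-cn_i$ to some $cn_j$ with $c>0$. The speed is preserved, and $-c(n_i+n_j)$ is normal to $\mathbb R^4_+$ at the origin. Thus $x$ is a solution in the sense of Definition 2.1.

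Between shocks, let $g=-\ddot x-\frac bt\dot x$ and $\Delta=\langle g,x\rangle-W\ge0$. On $[T_j,T_{j+1}]$ we have $\Delta=\varepsilon_jr_j$ wherever $\|x\|>r_j$. The function $q=\langle x,\dot x\rangle$ does not jump, so the computation leading to (4.4) gives the equality

$$\dot{\mathcal H}=a'(a-2)t^{a-3}\psi-a\,t^{a-1}\Delta .$$

By Proposition 4.1 and its proof, $\mathcal H$ is bounded and $t^{a-3}\psi=O(t^{-3})$. Hence $\int^\infty t^{a-1}\Delta\,dt<\infty$.

Suppose that $\ell>0$. By (4.3) and the bound $t^aW\le\ell+o(1)$, for large $j$ the set

$$\{t\in[T_j,2T_j]:t^aW(t)\ge\ell/3\}$$

has $dt/t$-measure at least $\frac13\log2$. On this set $\|x\|\ge W/2\ge\frac\ell6(2T_j)^{-a}$, whereas $r_j\sim\frac\ell{12}(2T_j)^{-a}$. It follows that

$$\int_{T_j}^{2T_j}t^{a-1}\Delta\,dt\ge c\,\varepsilon_j$$

for large $j$. This contradicts $\sum\varepsilon_j=\infty$. ∎

The example uses shocks at a corner of the domain. We do not know whether there is one with $F$ finite everywhere.

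## A Appendix

### A.1 The approximation: proof of Lemma 3.1

The functions $G_n$ converge to $F$ locally uniformly in $D$, so $E_n(t_0)\to F(x_0)+\frac12\|v_0\|^2$. Since $G_n\ge-1$, the speeds are bounded, and a subsequence of $x_n$ converges locally uniformly to a Lipschitz curve $x$.

Put $g_n=\nabla G_n(x_n)$. Choose a closed ball of center $\bar x$ and radius $\rho$ on which $F\le M$. Convexity gives

$$\rho\|g_n\|\le M+1+\langle g_n,x_n-\bar x\rangle .$$

We substitute $g_n=-\ddot x_n-\frac bt\dot x_n$ in the last term and integrate by parts. This shows that $g_n$ is bounded in $L^1(t_0,T)$ for each $T$. By Helly's theorem, along a further subsequence, $\dot x_n\to\dot x$ almost everywhere and $\ddot x_n\to\ddot x$ weakly-$*$ as measures.

Near a time at which $x(t)\in D$, and in particular near $t_0$, the $g_n$ are uniformly bounded. The velocities therefore converge uniformly there. This gives the initial condition and the last assertion of the lemma.

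The energies $E_n$ converge locally uniformly to the function $E$ on the right of (2.2). Hence $G_n(x_n)$ converges boundedly and almost everywhere to $\widetilde W=E-\frac12\|\dot x\|^2$. For each $\gamma>0$ we have $\liminf G_n(x_n(t))\ge F_\gamma(x(t))$. Letting $\gamma\to0$ gives $F(x)\le\widetilde W$ almost everywhere, and $F(x)\le E$ everywhere.

For $\phi$ and $y$ as in (2.1), convexity and the inequality $G_n\le F$ give

$$\int\phi\,\big(G_n(x_n)-F(y)\big)\,dt\le\int\phi\,\Big\langle\ddot x_n+\frac bt\dot x_n,\ y-x_n\Big\rangle\,dt .$$

In the limit we obtain (2.1) with $\widetilde W$ in place of $F(x)$. The choice $y=x$ shows that $\widetilde W\le F(x)$ almost everywhere. So $\widetilde W=F(x)$ almost everywhere, and both (2.1) and (2.2) hold. ∎

### A.2 Oscillation of the subdifferential: proof of Lemma 3.2

Let $\delta'=2\sqrt d\,\delta\le\frac12$. For $x\in\operatorname{int}K$, put $r=\delta'\varrho(x)$ and

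$$S(x)=\sum_{i=1}^d\big(F(x+re_i)+F(x-re_i)-2F(x)\big),\qquad k_\delta(x)=\frac{S(x)}{\delta^2\varrho(x)} .$$

(i) The convex function $P(w)=F(x+w)-F(x)-\langle g,w\rangle$ is non-negative, and it is at most $S(x)$ at each point $\pm re_i$. The convex hull of these points contains the ball of radius $2\delta\varrho(x)$, so $0\le P\le S(x)$ on that ball. Since $g'-g\in\partial P(y-x)$ and $\|y-x\|\le\delta\varrho(x)$, we get $\delta\varrho(x)\|g'-g\|\le S(x)$.

(ii) Consider a line parallel to $e_i$ that meets $\operatorname{int}K$ in an interval $I$. The restriction $\chi$ of $F$ to $I$ is convex with values in $[0,e+1]$, and $\chi''$ is a non-negative measure. The integral $\int_I\operatorname{dist}(\cdot,\partial I)\,d\chi''$ equals the sum of the limits of $\chi$ at the two endpoints, minus twice its value at the midpoint. Therefore

$$\int_I\varrho\,d\chi''\le2(e+1). \tag{A.1}$$

At $s\in I$, the $i$-th term of $S$ is at most $r\,\chi''([s-r,s+r])$. If $|\theta-s|\le\delta'\varrho(s)$, then $\frac12\varrho(s)\le\varrho(\theta)\le2\varrho(s)$, and so $|\theta-s|\le2\delta'\varrho(\theta)$. By Fubini's theorem, the integral of the $i$-th term of $k_\delta$ over $I\cap\{\varrho\le\eta\}$ is at most

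$$\frac{4\delta'^2}{\delta^2}\int_{I\cap\{\varrho\le2\eta\}}\varrho\,d\chi''=16d\int_{I\cap\{\varrho\le2\eta\}}\varrho\,d\chi'' .$$

This bound does not depend on $\delta$. By (A.1), it is bounded uniformly over the lines, and on each line it tends to $0$ with $\eta$. We integrate over the bounded set of lines meeting $K$ and sum over $i$. Dominated convergence gives both assertions. ∎
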